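\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage[mathscr]{eucal}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[prop]{Definition}
\newtheorem{rem}[prop]{Remark}
\newtheorem{example}[prop]{Example}
\newtheorem{lab}[prop]{}

\newcommand{\C}{{\mathbb{C}}}
\newcommand{\F}{{\mathbb{F}}}
\newcommand{\bbH}{{\mathbb{H}}}
\newcommand{\K}{{\mathbb{K}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\Z}{{\mathbb{Z}}}
\renewcommand{\a}{{\mathfrak{a}}}
\newcommand{\g}{{\mathfrak{g}}}
\renewcommand{\k}{{\mathfrak{k}}}
\newcommand{\m}{{\mathfrak{m}}}
\newcommand{\n}{{\mathfrak{n}}}
\newcommand{\p}{{\mathfrak{p}}}
\newcommand{\q}{{\mathfrak{q}}}
\newcommand{\fu}{{\mathfrak{u}}}
\newcommand{\scrC}{{\mathscr{C}}}
\newcommand{\scrE}{{\mathscr{E}}}
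\newcommand{\scrO}{{\mathscr{O}}}
\newcommand{\scrP}{{\mathscr{P}}}
\newcommand{\scrQ}{{\mathscr{Q}}}
\newcommand{\scrY}{{\mathscr{Y}}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\sxdeg}{sxdeg}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ol}{\overline}
\newcommand{\wh}{\widehat}
\renewcommand{\subset}{\subseteq}
\newcommand{\bil}[2]{\langle{#1},{#2}\rangle}

\begin{document}

\title{The semidefinite extension degree of polar orbitopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\g=\k\oplus\p$ be a Cartan decomposition of a noncompact simple
real Lie algebra, and let $\scrO_x$ be the convex hull of the isotropy
orbit of $0\ne x\in\p$. Kobert and Scheiderer described $\scrO_x$ by
linear matrix inequalities, whose size can be exponential in the rank.
We determine, for every $\g$ and every $x$, the least possible matrix
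size when auxiliary variables and any finite number of inequalities
are allowed. It equals two plus the largest weight of a path in the
restricted Dynkin diagram that meets the support of $x$ exactly in its
first node. The weight of an edge is the smaller of the two root
multiplicities. In particular, $\scrO_x$ is second-order cone
representable if and only if $x$ is regular. The optimal size for
$\conv SO(n)$ is $n$ when $n\ge4$, and size $8$ suffices for all
orbitopes of split type $E_8$. We also solve the problem for complex
hermitian inequalities, and for convex hulls of finitely many orbits.
\end{abstract}

\maketitle

\section*{Introduction}

An orbitope is the convex hull $\scrO_x=\conv(Kx)$ of an orbit of a
compact linear group $K$ \cite{sss}. The best known examples come from
polar representations. They include the sets of matrices defined by
majorization of eigenvalues or singular values, the bases of
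irreducible symmetric cones, and the convex hulls of $SO(n)$, $U(n)$
and $Sp(n)$. Kobert and Scheiderer \cite{ks} proved that every polar
orbitope of a connected group is a spectrahedron. Their linear matrix
inequalities (LMIs) are built from fundamental representations, and
they can be very large. For $\conv SO(n)$ one of them has size
$2^{n-1}$, as in \cite{spw}. For a general orbitope of type $E_8$ the
largest has size $6\,899\,079\,264$.

How large do the matrices have to be? Semidefinite programming permits
auxiliary variables and several LMIs, so the appropriate measure is
Averkov's \emph{semidefinite extension degree} \cite{av}. For a convex
set $S$, this is the least $d$ such that $S$ is a linear image of the
solution set of finitely many real symmetric LMIs of size at most $d$.
We denote it by $\sxdeg_\R(S)$. The sets of degree at most two are
those that can be represented by second-order cones.

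We compute this invariant for all polar orbitopes of connected groups.
It is enough to treat the isotropy representation attached to a
noncompact simple real Lie algebra $\g$, and a point $x\ne0$ of the
Weyl chamber. Let $m(\beta)$ be the multiplicity of the restricted
root $\beta$. Our main result (Theorem \ref{main}) is the formula
\begin{equation}\label{formula}
\sxdeg_\R(\scrO_x)\>=\>2+\max\,\sum_{i=1}^l
\min\bigl\{m(\beta_{i-1}),\,m(\beta_i)\bigr\}.
\end{equation}
The maximum runs over all paths $\beta_0,\dots,\beta_l$ ($l\ge0$) in
the restricted Dynkin diagram with $\beta_0(x)>0$ and
$\beta_1(x)=\cdots=\beta_l(x)=0$. So the regular orbitopes, whose
description in \cite{ks} requires the largest number of LMIs, are
exactly the ones that can be represented by second-order cones
(Corollary \ref{soc}). The paths in \eqref{formula} index faces of
$\scrO_x$ that are biorbitopes in the sense of \cite{ks}, and the
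degree is always attained on such a face (Remark \ref{faces}). For
complex hermitian LMIs there is a similar formula, in terms of the
Dynkin diagram of $\g_\C$. Both formulas extend to convex hulls of
finitely many orbits (Theorem \ref{polytopes}). All these results
concern the size of the LMIs. We make no attempt to keep their number
small.

Fawzi \cite{fa} showed that the cone of positive semidefinite (psd)
real $3\times3$ matrices has degree three, and Averkov \cite{av}
proved the corresponding statement for every size. This is the case
$\g=sl(n,\R)$ of \eqref{formula}, with $x$ supported at an end of the
diagram. Their lower bounds, and the extension by Saunderson
\cite{sa}, rest on neighborliness and combinatorial arguments of
Ramsey type. In the other direction, Scheiderer found second-order
cone representations for closed convex semialgebraic sets in the plane
\cite{s1}, and for convex bodies with Nash-smooth boundary of strictly
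positive curvature \cite{s2}. The latter hypothesis fails for polar
orbitopes of rank at least two. Lifted representations of invariant
convex sets were constructed in \cite{ss} and \cite{bkm}.

Both halves of our proof study the incidence relation between extreme
points and supporting hyperplanes. By the factorization theorem of
Gouveia, Parrilo and Thomas \cite{gpt}, LMIs of size $d$ correspond to
decompositions of the slack function into squares of functions of
tensor rank $d$. These functions vanish on the incidence relation, and
a Lie bracket bounds their rank from below. For the upper bound we
construct equations of exactly this rank, and move them around by the
noncompact group. As in \cite{s2}, we first match the quadratic term
of the slack function and then absorb the remainder. The difficulty is
that our squares need not generate the square of the ideal of the
incidence relation, so an arbitrary remainder cannot be absorbed. We
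show that every remainder invariant under a suitable diagonal group
can be (Proposition \ref{invariants}).

Section~1 deals with lifts and slack functions. Section~2 fixes the
Lie theoretic notation and states the main results. The lower bound is
proved in Section~3, and the upper bound in Sections 4 to~6. Section~7
draws the conclusions for convex sets, and Section~8 contains
examples.

\section{Lifts and slack functions}

\begin{lab}
Let $\K=\R$ or $\C$. For a convex set $S$, let $\sxdeg_\K(S)$ be the
least $d$ such that $S$ is an affine-linear image of the solution set
of finitely many LMIs whose coefficients are hermitian matrices over
$\K$ of size at most $d$.

A function $\Psi\colon M\times N\to\K$ has \emph{rank} at most $d$ if
$\Psi(p,q)=\sum_{i=1}^da_i(p)b_i(q)$ for some $\K$-valued functions
$a_i$, $b_i$, called its \emph{factors}. A function on $M\times N$ is
\emph{$d$-decomposable over $\K$} if it is a finite sum
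$\sum_j|\Psi_j|^2$ in which each $\Psi_j$ has rank at most $d$.
Equivalently, it has the form $\bil{A(p)}{B(q)}$, where $A$ and $B$
take values in a finite product $\scrP$ of psd cones of size $d$ over
$\K$. This follows from
$\tr(AB)=\sum_{i,j}|(A^{1/2}B^{1/2})_{ij}|^2$. The factorization
theorem can therefore be stated as follows.
\end{lab}

\begin{prop}\label{factor}
\emph{(\cite[Theorem 2.4 and Corollary 2.6]{gpt})}
Let $S$ be a convex body in a euclidean space with $0$ in its
interior, and let $S^o$ be its polar. Let $M\subset S$ and
$N\subset S^o$ contain all extreme points of $S$ and $S^o$,
respectively. Then $\sxdeg_\K(S)\le d$ if and only if $1-\bil pq$ is
$d$-decomposable over $\K$ on $M\times N$.
\end{prop}

Part (a) of the next lemma goes back to Fawzi, see
\cite[Remarks 2.11 and 2.12]{s1}. Part (c) is a version of
\cite[Proposition 3.5]{s1}.

\begin{lem}\label{basic}
Let $M$, $N$ be compact semialgebraic subsets of a euclidean space,
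and let $f$ be a real function on $M\times N$.
\begin{itemize}
\item[(a)]
If $f(p,q)=c-\bil pq$ is $d$-decomposable, the factors can be chosen
semialgebraic.
\item[(b)]
If $f$ is $d$-decomposable near every point, it is $d$-decomposable.
\item[(c)]
Let $g$ be a real function of finite rank whose factors are continuous
near $(p_0,q_0)$, with $g(p_0,q_0)>0$. If $f$ is $d$-decomposable near
this point, then so is $gf$.
\item[(d)]
If $f$ is $d$-decomposable over $\C$ and $d\ge2$, then $f$ is
$(2d-2)$-decomposable over~$\R$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Write $f=\bil{A(p)}{B(q)}$, and let $L$ be the span of the vectors
$(1,p,A(p))$. The conditions ``$A\in\scrP$ and $(1,p,A)\in L$'' and
``$B\in\scrP$ and $(-c,q,B)\perp L$'' are semialgebraic. They are
solvable for all $p\in M$ and $q\in N$, and any solutions satisfy
$\bil AB=f(p,q)$. Now use semialgebraic choice.

(b) Cover $M\times N$ by finitely many products of open sets on which
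$f$ is $d$-decomposable. Refine the cover to a finite partition into
product sets, and multiply the factors by indicator functions.

(c) Write $g=a\cdot b$ with $a(p),b(q)\in\R^r$. The open half-space on
which $b(q_0)$ is positive contains a basis whose cone has $a(p_0)$ in
its interior. With respect to this basis and its dual, all coordinates
of $a$ and $b$ are positive near $p_0$ and $q_0$. Their square roots
can be absorbed into the factors of a decomposition of $f$.

(d) Without changing $|\Psi|$, multiply the vectors $a(p)$ and $b(q)$
by complex numbers of modulus one so that $a_1$ and $b_2$ become real.
Then the real and imaginary parts of $\Psi$ have rank at most
$2+2(d-2)$ over $\R$.
\end{proof}

\section{Restricted roots and the main theorem}

\begin{lab}\label{notation}
We refer to \cite{kn} for structure theory, and to
\cite[Chapter X, Table VI]{he} for multiplicities and Satake diagrams.
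Let $\g=\k\oplus\p$ be a noncompact simple real Lie algebra, with
Cartan involution $\theta$ and Killing form $\bil\cdot\cdot$. Let $K$
be the connected group of automorphisms with Lie algebra $\k$. By
Dadok's theorem \cite{da}, every polar orbitope of a connected group
is affinely isomorphic to a product of orbitopes $\scrO_x\subset\p$
for such algebras, see \cite[1.2 and 1.3]{ks}. The degree of a product
is the maximum of the degrees of its factors.

Fix a maximal abelian subspace $\a\subset\p$. Let $\Sigma$ be the
restricted root system, with root spaces $\g_\beta$, multiplicities
$m(\beta)=\dim\g_\beta$ and Weyl group $W$. Let $\Gamma$ be a set of
simple roots, $C\subset\a$ the closed Weyl chamber, and
$h_1,\dots,h_n\in C$ the basis dual to $\Gamma$. We write
$\beta\ge\gamma$ if $\beta-\gamma$ is a nonnegative combination of
simple roots. Let $\Pi$ be a compatible set of simple roots of
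$\g_\C$. Its elements restrict on $\a$ to elements of
$\Gamma\cup\{0\}$.

A nonzero $E\in\g_\alpha$ generates, together with $\theta E$, a copy
of $sl_2$. Hence for every root $\beta$ not proportional to $\alpha$,
\begin{equation}\label{sl2}
\ad E\colon\g_{\beta-\alpha}\to\g_\beta\ \text{ has maximal rank, and
is onto if }\bil\alpha\beta>0.
\end{equation}
\end{lab}

\begin{lab}\label{paths}
Let $x,z\in C$ be nonzero. A path $\pi=(\beta_0,\dots,\beta_l)$ of
distinct nodes in the Dynkin diagram $\Gamma$ or $\Pi$ is an
\emph{$(x,z)$-path} if
$$\beta_i(x)>0\ \Leftrightarrow\ i=0,\qquad\qquad
\beta_i(z)>0\ \Leftrightarrow\ i=l.$$
Its \emph{length} $l$ may be zero. Every connected set of nodes that
contains a node positive on $x$ and a node positive on $z$ contains
such a path. The \emph{sum} $\gamma=\beta_0+\cdots+\beta_l$ is a root.
So are
$$\gamma_i=\beta_0+\cdots+\beta_{i-1}\quad\text{and}\quad
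\gamma_i'=\beta_i+\cdots+\beta_l\qquad(1\le i\le l).$$
The \emph{weight} of a path in $\Gamma$ is
\begin{equation}\label{weight}
w(\pi)\>=\>\sum_{i=1}^l\min\{m(\beta_{i-1}),m(\beta_i)\}
\>=\>\sum_{i=1}^l\min\{m(\gamma_i),m(\gamma_i')\}.
\end{equation}
The two sums agree term by term. Indeed, multiplicity is a
nonincreasing function of root length, root length is monotone along a
path, and the sum of a subpath is as long as its shortest node.

Let $w(x,z)$ be the largest weight of an $(x,z)$-path in $\Gamma$, and
let $\ell(x,z)$ be the largest length of an $(x,z)$-path in $\Pi$.
\end{lab}

\begin{thm}\label{main}
Let $\g$ be a noncompact simple real Lie algebra, and let
$0\ne x\in C$. Then
$$\sxdeg_\R(\scrO_x)=2+\max_i\,w(x,h_i),\qquad
\sxdeg_\C(\scrO_x)=2+\max_i\,\ell(x,h_i).$$
\end{thm}

The first equality is \eqref{formula}. We will deduce the theorem from
a statement about the \emph{slack function} of a pair of orbits,
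$$s\colon Kx\times Kz\to\R,\qquad s(p,q)=\bil xz-\bil pq.$$

\begin{thm}\label{slack}
Let $x,z\in C$ be nonzero. The least $d$ for which $s$ is
$d$-decomposable is $2+w(x,z)$ over $\R$, and $2+\ell(x,z)$ over $\C$.
\end{thm}

\begin{lab}\label{zeros}
The function $s$ is nonnegative, and its zero set is the orbit
$K(x,z)$. To recall why, let $p\in Kx$ maximize $\bil pz$. Then
$[p,z]=0$. After applying the stabilizer of $z$, we may assume that
$p\in\a$ and that $\beta(p)\ge0$ for the simple roots with
$\beta(z)=0$. The same inequality holds for the other simple roots,
since otherwise a reflection would increase $\bil pz$. So $p\in C$,
which forces $p=x$.

Let $E=\sum_{\beta>0}E_\beta$ with $E_\beta\in\g_\beta$, and put
$Y=E+\theta E$. The second derivative of $s(e^{\tau Y}x,z)$ at
$\tau=0$ is $\bil{[Y,x]}{[Y,z]}$. Therefore
\begin{equation}\label{hess}
s(e^{\tau Y}x,z)\>=\>s(x,e^{-\tau Y}z)\>=\>\frac{\tau^2}2
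\sum_{\beta>0}\beta(x)\beta(z)\,|E_\beta-\theta E_\beta|^2+O(\tau^3).
\end{equation}
We put
$$\Phi=\{\beta\in\Sigma\colon\beta(x)>0,\ \beta(z)>0\},\qquad
\fu=\bigoplus_{\beta\in\Phi}\g_\beta.$$
Let $\k_x$, $\k_z$ be the centralizers of $x$, $z$ in $\k$. The map
$E\mapsto E+\theta E$ identifies $\fu$ with $\k/(\k_x+\k_z)$, which is
the normal space of $K(x,z)$ in $Kx\times Kz$.
\end{lab}

\section{The lower bound}

The matrix in the following proof is an analogue of the bordered
Hessian that defines rotational curvature in \cite{ps}.

\begin{lem}\label{bracket}
Let $\Psi$ be a $\K$-valued function of rank at most $d$ on
$Kx\times Kz$ that vanishes on $K(x,z)$, with factors of class $C^2$
near $x$ and $z$. For $Y\in\k$ let
$\eta(Y)=\frac d{d\tau}\Psi(e^{\tau Y}x,z)|_{\tau=0}$, and let $\omega$
be the form $\eta([Y,Y'])$ on $\k_z\times\k_x$. If $\eta\ne0$, then
$d\ge2+\rk(\omega)$, where $\rk(\omega)$ is the rank over $\K$ of a
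matrix of $\omega$.
\end{lem}

\begin{proof}
Write $\Psi=a\cdot b$ with $\K^d$-valued $a$ and $b$. Regard these as
functions $k\mapsto a(kx)$ and $k\mapsto b(kz)$ near $1\in K$, and let
$\k$ act by left invariant vector fields. Then $a\cdot b=0$, the
function $a$ is killed by $\k_x$, and $b$ is killed by $\k_z$. For
$Y\in\k_z$ and $Y'\in\k_x$ this gives the identities $Ya\cdot b=0$ and
$a\cdot Y'b=0$. Apply $Y'$ to the first one. At $k=1$ we obtain
$$Ya\cdot Y'b\>=\>-Y'Ya\cdot b\>=\>\eta([Y,Y']).$$
Choose $Y_0$ with $c=\eta(Y_0)\ne0$. Pairing the vectors $a$, $Y_0a$,
$Ya$ ($Y\in\k_z$) with the vectors $b$, $Y_0b$, $Y'b$ ($Y'\in\k_x$)
yields the matrix
$$\begin{pmatrix}0&-c&0\\c&*&*\\0&*&\omega\end{pmatrix}.$$
Its rank is $2+\rk(\omega)$, and this cannot exceed $d$.
\end{proof}

\begin{lab}
\textsc{Proof} of the lower bounds in Theorem \ref{slack}.
Let $s=\sum_j|\Psi_j|^2$ with all ranks at most $d$. By Lemma
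\ref{basic}(a) we may assume that the factors are of class $C^2$ on
dense open subsets of $Kx$ and $Kz$. Some $k\in K$ moves both $x$ and
$z$ into these subsets. Since $s$ is $K$-invariant, we may assume
$k=1$.

Each $\Psi_j$ vanishes on $K(x,z)$. Let $\eta_j$ be as in Lemma
\ref{bracket}, and put $\zeta_j(E)=\eta_j(E+\theta E)$. By
\eqref{hess}, the $\zeta_j$ have no common nonzero zero in $\fu$.
Suppose that $E$ is a root vector for a root that is positive on $x$
and zero on $z$, and that $E'$ is one for a root that is zero on $x$
and positive on $z$. No root has opposite signs on $x$ and $z$, so
$[E,\theta E']=0$. Hence
\begin{equation}\label{omega}
\omega_j(E+\theta E,\,E'+\theta E')\>=\>\zeta_j([E,E']).
\end{equation}

Let $\K=\R$, and let $\pi$ be an $(x,z)$-path in $\Gamma$ with sum
$\gamma$. Choose $j$ such that $\zeta_j$ is nonzero on $\g_\gamma$.
There it has the form $\bil{E_0}\cdot$ with $0\ne E_0\in\g_{-\gamma}$.
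Restrict \eqref{omega} to
$\bigoplus_i\g_{\gamma_i}\times\bigoplus_k\g_{\gamma_k'}$. For $i<k$
the support of $\gamma_i+\gamma_k'$ is disconnected, so this is not a
root. The matrix is therefore block triangular. Its $i$-th diagonal
block has the same rank as
$\ad E_0\colon\g_{\gamma_i}\to\g_{-\gamma_i'}$, which is
$\min\{m(\gamma_i),m(\gamma_i')\}$ by \eqref{sl2}. Lemma \ref{bracket}
gives $d\ge2+w(\pi)$.

Let $\K=\C$, and let $\pi$ be an $(x,z)$-path in $\Pi$ of length $l$.
Extend all forms complex linearly, so that \eqref{omega} holds for
root vectors of $\g_\C$. The forms attached to the $\Psi_j$ and to
their complex conjugates have no common nonzero zero in $\fu_\C$. So
one of them is nonzero on the root line of $\gamma$. As before we
obtain a triangular $l\times l$ matrix with nonzero diagonal. Hence
$d\ge2+l$.
\qed
\end{lab}

\section{Incidence equations of small rank}

\begin{lab}\label{standing}
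From here up to Proposition \ref{upper} we assume that $\g$ is an
absolutely simple Lie algebra over $\K$, and that $\Sigma$ is of type
$A$, $C$, $D$, $E$ or $F$. For $\K=\C$ this means that $\g$ is a
complex simple Lie algebra, viewed as a real one in \ref{notation}.
Dimensions, exterior powers and the pairing between opposite root
spaces are now taken over $\K$. We fix nonzero $x,z\in C$ and put
$d=2+w(x,z)$, with multiplicities counted over $\K$. For $\K=\C$, the
weight of a path is then its length.

Scale the inner product of roots so that short roots have square
length $2$ and long roots have square length $4$. In types $A$, $D$,
$E$ all roots count as short. Let $Q$ be the root lattice. Its nonzero
elements have square length at least~$2$.

For every homomorphism $\chi\colon Q\to\{c\in\K\colon|c|=1\}$ there is
an automorphism of $\g$ that acts on $\g_\beta$ as $\chi(\beta)$ and
fixes the centralizer of $\a$. These automorphisms commute with
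$\theta$ and form a compact group $T$. Let $G$ be generated by $T$ and
the inner automorphisms of $\g$. Put $\n=\bigoplus_{\beta>0}\g_\beta$.
\end{lab}

\begin{lab}\label{chart}
For $y\in C$ let $\n_y=\bigoplus_{\beta(y)>0}\g_\beta$ and
$\ol\n_y=\theta\n_y$. Let $v_y\in\Lambda\g$ be a unit vector spanning
the top exterior power of $\n_y$. The map $ky\mapsto[kv_y]$ identifies
$Ky$ with the flag manifold $G[v_y]$. We write $g*p$ for the resulting
action of $G$ on $Ky$. It extends the linear actions of $K$ and $T$.

The map $X\mapsto e^X*y$ on $\ol\n_y$ is a chart around $y$, the open
Bruhat cell. We use two standard properties of it. First,
$X\mapsto e^Xv_y$ is a closed embedding of algebraic varieties, and
the $v_y$-coordinate of $e^Xv_y$ is $1$. So every polynomial in $X$ is
a homogeneous polynomial in $e^Xv_y$, of any sufficiently large
degree. Second, $p=e^X*y\in\p$ is a rational function of the real
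coordinates of $X$, with a positive denominator. Indeed, $\ad p$ is
self-adjoint, and its flag of eigenspaces for decreasing eigenvalues
is the image under $e^X$ of that of $\ad y$. The orthogonal
projections onto the members of this flag are rational in $X$, with
Gram determinants as denominators.
\end{lab}

\begin{dfn}
An \emph{incidence equation} is a $\K$-polynomial $\Psi(X,X')$ on
$\ol\n_x\times\ol\n_z$, of rank at most $d$ with polynomial factors,
that vanishes at the coordinates of $(g*x,g*z)$ for all
$g\in\exp(\ol\n_x+\ol\n_z)$. Put $\ol\fu=\theta\fu$. The \emph{symbol}
of $\Psi$ is the element $\xi\in\fu$ with
$\Psi(0,t)=\bil\xi t+O(|t|^2)$ for $t\in\ol\fu$.
\end{dfn}

\begin{lem}\label{equations}
Let $\gamma$ be the sum of an $(x,z)$-path in $\Gamma$. The following
are symbols of incidence equations of bounded degree:
\begin{itemize}
\item[(a)]
all elements of $\g_\gamma$;
\item[(b)]
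all elements of $\bigoplus_{\beta\ge\gamma}\g_\beta$, if $\gamma$ is
long.
\end{itemize}
\end{lem}

\begin{proof}
(a) Divide $\theta\n$ by the ideal spanned by the $\g_{-\beta}$ with
$\beta>0$ and $\beta\not\le\gamma$. The roots that survive correspond
to subpaths. Put $\q=\bigoplus_i\g_{-\gamma_i}$ and
$\q'=\bigoplus_i\g_{-\gamma_i'}$. In the quotient, $\q$ and $\q'$ are
abelian, $\g_{-\gamma}$ is central, and
$[\g_{-\gamma_i},\g_{-\gamma_k'}]=0$ for $i\ne k$. Write the images of
$X$ and $X'$ as $A+Z$ and $A'+Z'$, with $A\in\q$, $A'\in\q'$ and
$Z,Z'\in\g_{-\gamma}$.

Let $(X,X')$ be the coordinates of $(g*x,g*z)$. Then
$g=e^Xu=e^{X'}u'$, where the images of $u$ and $u'$ lie in $\exp\q'$
and $\exp\q$, respectively. Computing modulo $\g_{-\gamma}$ shows that
these images are $e^{A'}$ and $e^A$. Thus
$e^{A+Z}e^{A'}=e^{A'+Z'}e^A$, which says $Z'-Z=[A,A']$. For
$\xi\in\g_\gamma$ put
$$\Psi(X,X')\>=\>\bil\xi{Z'-Z-[A,A']}.$$
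Its rank is at most $2+\sum_i\min\{m(\gamma_i),m(\gamma_i')\}\le d$.
So $\Psi$ is an incidence equation with symbol $\xi$.

(b) Suppose first that the path is a single node $\gamma$, and let $y$
be the corresponding $h_i$. The stabilizers of $[v_x]$ and $[v_z]$ fix
$[v_y]$. For a linear function $f$ on the chart $\ol\n_y$, take
$\Psi=f(e^{X'}*y)-f(e^X*y)$. It has rank at most two, and the symbols
obtained fill out $\n_y$.

Otherwise $\Sigma=F_4$, and the path consists of the two long simple
roots $\alpha_1,\alpha_2$, with $\alpha_1$ at the end of the diagram.
In this case $d\ge3$, and long roots have multiplicity one. Let
$\delta$ be the highest root, and let $E_0$, $E_1$ span $\g_\delta$,
$\g_{\delta-\alpha_1}$. Suppose $\alpha_1(z)>0$ and $\alpha_2(x)>0$.
The stabilizer of $[v_z]$ preserves the line $\K E_0$, and that of
$[v_x]$ preserves the plane $\K E_0+\K E_1$. Choose linear forms
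$f_0,f_1,f$ on $\g$ with $f_i(E_j)=\delta_{ij}$ and $f(E_0)=f(E_1)=0$.
Then
$$\Psi\>=\>(f_0\wedge f_1\wedge f)
\bigl(e^XE_0,\,e^XE_1,\,e^{X'}E_0\bigr)$$
is an incidence equation of rank at most three, with linear term
$f([t,E_0])$. Modulo the plane, $t\mapsto[t,E_0]$ is injective on
$\bigoplus_{\beta\ge\gamma}\g_{-\beta}$ and zero on the other negative
root spaces. This gives all the required symbols. In the opposite
orientation, interchange $X$ and $X'$. The linear term only changes
its sign.
\end{proof}

\begin{lab}\label{translates}
By \ref{chart} there is an integer $r$ such that each equation $\Psi$
constructed in Lemma \ref{equations} can be written as
$\wh\Psi(e^Xv_x,e^{X'}v_z)$, where $\wh\Psi$ is a form of bidegree
$(r,r)$ and rank at most $d$. We have $\wh\Psi(gv_x,gv_z)=0$ for $g$
near $1$. By analytic continuation, and since $T$ fixes $[v_x]$ and
$[v_z]$, this holds for all $g\in G$. Define functions on
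$Kx\times Kz$ by
\begin{equation}\label{phi}
\phi_{\Psi,g}([v],[v'])\>=\>
\frac{|\wh\Psi(gv,gv')|^2}{|v|^{2r}\,|v'|^{2r}}\qquad(g\in G).
\end{equation}
They are real analytic and $d$-decomposable. Let $\scrC$ be the convex
cone they generate, and let $\scrE$ be its real span. The space
$\scrE$ has finite dimension. Both $\scrC$ and $\scrE$ are stable
under $K$ and $T$.

The linear form
$Y\mapsto\frac d{d\tau}\wh\Psi(gv_x,ge^{\tau Y}v_z)|_{\tau=0}$ on $\g$
vanishes on the stabilizer algebras of $[v_x]$ and $[v_z]$. It is
therefore given by an element $\xi_{\Psi,g}\in\fu$, and $\xi_{\Psi,1}$
is the symbol of $\Psi$. If $b$ lies in $\exp\n$ or in $T$, then
$\xi_{\Psi,gb}$ is a nonzero multiple of $b^{-1}\xi_{\Psi,g}$. Let
$\scrY\subset\fu$ be the closure of the set of all scalar multiples of
the $\xi_{\Psi,g}$. It is stable under $\exp\n$ and $T$.

We call $\{(x,e^t*z)\colon t\in\ol\fu\}$ the \emph{slice}. It is
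transversal to $K(x,z)$ at $t=0$, and $T$ acts linearly on its
coordinate $t$. From now on we regard elements of $\fu$ as linear
functions of $t$. On the slice, the Taylor series of $\phi_{\Psi,g}$
begins with the quadratic term $|\xi_{\Psi,g}|^2$. So the quadratic
terms of the elements of $\scrE$ form the space
$$\scrQ\>=\>\operatorname{span}_\R\{|\xi|^2\colon\xi\in\scrY\}.$$
\end{lab}

\section{The ideal of quadratic terms}

We keep the assumptions of \ref{standing}. Two roots are called
\emph{acute} if their inner product is positive. This includes the
case of equal roots.

\begin{lem}\label{inY}
Let $\beta\in\Phi$.
\begin{itemize}
\item[(a)]
$\g_\beta\subset\scrY$.
\item[(b)]
Let $\beta,\beta'\in\Phi$ be orthogonal long roots, so that
$\delta=\frac12(\beta+\beta')$ is a short root in $\Phi$. Then $\scrY$
contains a neighborhood in $\g_\beta+\g_\delta+\g_{\beta'}$ of every
nonzero element of $\g_\delta$.
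\end{itemize}
\end{lem}

\begin{proof}
In (b) we may assume that the short root $\delta-\beta$ is positive.
The support of $\beta$ is connected, so $\beta\ge\gamma$ for the sum
$\gamma$ of some $(x,z)$-path. If $\gamma$ is long, both claims follow
from Lemma \ref{equations}(b). Assume that $\gamma$ is short.

For short $\beta\ge\gamma$ we prove (a) by induction on the height,
starting from Lemma \ref{equations}(a). If $\beta\ne\gamma$, then
$\bil{\beta-\gamma}\beta>0$. So some simple root $\alpha$ occurring in
$\beta-\gamma$ is acute to $\beta$. Then $\beta-\alpha\ge\gamma$ is a
short root, and $\beta+\alpha$ is not a root. For
$0\ne E\in\g_\alpha$ and $\xi\in\g_{\beta-\alpha}$ we get
$\xi+\tau[E,\xi]=e^{\tau E}\xi\in\scrY$. Divide by $\tau$, let
$\tau\to\infty$, and apply \eqref{sl2}.

Now let $\beta$ be long. Its support contains a short simple root.
There are positive short roots $\beta_1,\beta_2$ with
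$\beta=\beta_1+\beta_2$ such that $\beta_1$ has the same support as
$\beta$. In $C_n$ use $2e_i=(e_i+e_{i+1})+(e_i-e_{i+1})$. In $F_4$,
writing roots by their coefficients, use the table
$$\begin{array}{c|ccccccccc}
\beta&0120&1120&1220&0122&1122&1222&1242&1342&2342\\\hline
\beta_1&0110&1110&1110&0121&1121&1221&1232&1232&1232
\end{array}$$
Thus $\beta_1\ge\gamma$, and $\g_{\beta_1}\subset\scrY$. For
$0\ne\xi\in\g_{\beta_1}$ we have $\exp(\g_{\beta_2})\xi=\xi+\g_\beta$
by \eqref{sl2}. Letting $\xi\to0$ completes the proof of (a).

In the situation of (b) we have $\bil\delta\beta=2$ and
$\delta\ne\beta_1,\beta_2$. Hence $\bil\delta{\beta_1}=1$, and
$\alpha=\delta-\beta_1$ is a positive root. The vectors $\beta+\alpha$
and $\delta+\alpha$ have square length $6$, so they are not roots.
Therefore
$$\exp(\g_\alpha)(\xi+\g_\beta)\>=\>\xi+\g_\beta+\g_\delta,$$
and $\g_\beta+\g_\delta\subset\scrY$. Finally, the map
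$(E,\eta)\mapsto e^E\eta$ from
$\g_{\delta-\beta}\times(\g_\beta+\g_\delta)$ to
$\g_\beta+\g_\delta+\g_{\beta'}$ has image in $\scrY$. By \eqref{sl2}
it is a submersion at $(0,\eta)$ for $0\ne\eta\in\g_\delta$.
\end{proof}

\begin{lem}\label{inQ}
Let $\beta_1,\beta_2\in\Phi$.
\begin{itemize}
\item[(a)]
Suppose that $\beta_1,\beta_2$ are acute, or are orthogonal and both
long. Then $\operatorname{Re}(\ol{\xi_1}\,\xi_2)\in\scrQ$ for all
$\xi_i\in\g_{\beta_i}$.
\item[(b)]
Let $\K=\R$. Suppose that $\beta_1+\beta_2=\delta_1+\delta_2$, where
$\delta_1,\delta_2\in\Phi$ and each $\beta_i$ is acute to each
$\delta_j$. Then
$\g_{\beta_1}\g_{\beta_2}\subset\scrQ+\g_{\delta_1}\g_{\delta_2}$,
where juxtaposition denotes the span of the products of linear
functions.
\end{itemize}
\end{lem}

\begin{proof}
The space $\scrQ$ is stable under $\exp\n$, so $\n$ acts on it by
derivations.

(a) For equal roots and for orthogonal long roots, polarize Lemma
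\ref{inY}. In the remaining case we may assume that
$\alpha=\beta_2-\beta_1$ is a positive root and $\xi_1\ne0$. Applying
$E\in\g_\alpha$ to $|\xi_1|^2$ gives
$2\operatorname{Re}(\ol{\xi_1}\,[E,\xi_1])$. By \eqref{sl2},
$[\g_\alpha,\xi_1]=\g_{\beta_2}$.

(b) We may assume $\beta_1\ne\delta_1$. After interchanging the
indices if necessary, $\alpha=\beta_1-\delta_1=\delta_2-\beta_2$ is a
positive root. For $\eta\in\g_{\delta_1}$ and $\xi\in\g_{\beta_2}$ we
have $\eta\xi\in\scrQ$ by (a). Hence
$[E,\eta]\,\xi+\eta\,[E,\xi]\in\scrQ$ for $E\in\g_\alpha$. By
\eqref{sl2}, every element of $\g_{\beta_1}$ has the form $[E,\eta]$.
\end{proof}

The next result is the central step of the upper bound.

\begin{prop}\label{invariants}
Every $T$-invariant real polynomial on $\ol\fu$ without constant term
lies in the ideal generated by $\scrQ$.
\end{prop}

\begin{proof}
Let $\K=\C$. Invariant polynomials are combinations of monomials
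$\xi_1\cdots\xi_j\,\ol{\eta_1}\cdots\ol{\eta_k}$ in root vectors, where
the roots of the $\xi_i$ and those of the $\eta_i$ have the same
nonzero sum. This sum has positive square length, so some root of the
first group is acute to some root of the second. Now apply Lemma
\ref{inQ}(a).

Let $\K=\R$. We must show that $\g_{\beta_1}\cdots\g_{\beta_k}$ lies
in the ideal whenever $k\ge1$, $\beta_i\in\Phi$ and
$\sum_i\beta_i\in2Q$. By Lemma \ref{inQ}(a) we may assume that no two
of the $\beta_i$ are acute, and that no two long ones are orthogonal.
Join two of them by an edge if their inner product is negative. There
is no cycle of roots of equal length, since the sum of these positive
roots would have square length at most zero.

\emph{Claim.} Among the $\beta_i$ there are pairwise orthogonal roots
whose half-sum $\rho$ is a short root, and which are of one of two
kinds:
\begin{itemize}
\item[(i)]
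four short roots;
\item[(ii)]
one long root, and two short roots whose difference is a root.
\end{itemize}

\emph{Types $A$, $D$, $E$.} The number
$\bil{\beta_i}{\sum_j\beta_j}=2-\deg(\beta_i)$ is even. A forest with
even degrees has no edges, so the $\beta_i$ are pairwise orthogonal.
Their half-sum lies in the even lattice $Q$ and has square length
$k/2$. So $4$ divides $k$, and for $k=4$ we are done. In type $A$,
orthogonal roots involve disjoint sets of coordinates, and their sum
is never in $2Q$. In type $D$, the $\beta_i$ must come in pairs
$e_a-e_b$, $e_a+e_b$, and any two pairs give (i). There remains $E_8$
with $k=8$, where the $\beta_i$ form an orthogonal basis. A root
different from all $\pm\beta_i$ has inner product $0$ or $\pm1$ with
each of them. So it is a signed half-sum of four of them, and these
four give (i).

\emph{Type $C$.} There is at most one long root $2e_c$. Each index
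occurs in an even number of the short roots. If $a$ is the smallest
index that occurs in them, its coefficient is always $+1$. Since no
two roots are acute, it occurs in exactly two, of the form
$e_a\pm e_b$, and no other root involves $a$ or $b$. Continuing in
this way, we divide the $\beta_i$ into blocks $\{e_a\pm e_b\}$ and at
most one block $\{2e_c\}$, on disjoint sets of indices. Elements of
$Q$ have even coordinate sum, so the number of blocks is even. Any two
blocks give (i) or (ii).

\emph{Type $F$.} The quotient of $Q$ by the lattice of long roots is
$(\Z/2)^2$. The short roots fall into the three nonzero classes. Each
class is $W$-conjugate to $\{\pm e_1,\dots,\pm e_4\}$, and roots from
different classes are not orthogonal. The numbers of $\beta_i$ in the
three classes have the same parity. If they were odd, there would be a
triangle. So they are even, and if two of them were nonzero there
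would be a $4$-cycle. Hence there are $0$, $2$ or $4$ short roots, all
in one class. Four short roots give (i). There are at most two long
roots, and if there are any, their sum $\delta$ is a long root. No
root lies in $2Q$, so in the remaining case there are two short roots,
say $e_1$ and $e_2$, and $\delta$ is present. The positive roots
$\delta$ and $e_1+e_2$ are distinct and congruent modulo $2Q$. Their
sum and their difference have square length at least $8$, so they are
orthogonal. Hence each long $\beta_i$ is orthogonal to $e_1$ and
$e_2$, and has the form $\pm e_3\pm e_4$. There can be only one of
these, and we have (ii). The claim is proved.

Number the roots of the claim first. Clearly $\rho\in\Phi$, and
$\rho_i=\rho-\beta_i$ is a root for each of them.

In case (i), the inequality $\rho_i(x)\le0$ says that one of four
positive numbers is at least the sum of the other three. This holds
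for at most one $i$, and the same is true for $z$. So we may assume
$\rho_3,\rho_4\in\Phi$. Lemma \ref{inQ}(b) applies to
$\beta_1+\beta_2=\rho_3+\rho_4$. Since $\rho_3$ is acute to $\beta_4$,
Lemma \ref{inQ}(a) shows that
$\g_{\beta_1}\g_{\beta_2}\g_{\beta_4}$ lies in the ideal.

In case (ii), let $\beta_3$ be the long root and let $\beta_1-\beta_2$
be positive. Then $\rho_2=\frac12(\beta_1-\beta_2+\beta_3)\in\Phi$.
Lemma \ref{inQ}(b) applies to $\beta_1+\beta_3=\rho+\rho_2$, and
$\rho$ is acute to $\beta_2$. So
$\g_{\beta_1}\g_{\beta_2}\g_{\beta_3}$ lies in the ideal.
\end{proof}

\begin{prop}\label{interior}
There is a $T$-invariant element $\phi$ in the interior of
$\scrC\subset\scrE$ such that $s-\phi$ vanishes on the slice to order
at least three at $t=0$.
\end{prop}

\begin{proof}
By \eqref{hess}, the quadratic term $s_2$ of $s$ on the slice has the
form $\sum|\xi|^2$, where $\xi$ runs through suitable bases of the
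spaces $\g_\beta$, $\beta\in\Phi$. By Lemma \ref{inY}(a), it lies in
the closed convex cone generated by the $|\xi|^2$ with $\xi\in\scrY$.
We show that it lies in the relative interior of this cone. It is then
the quadratic term of an interior point of $\scrC$, and we take for
$\phi$ the average of this point over $T$.

Suppose that $s_2$ is on the relative boundary. A supporting
functional gives a hermitian form $\lambda$ on $\fu$ that is
nonnegative on $\scrY$, is not identically zero on $\scrY$, and
vanishes at the basis vectors above. Being semidefinite on each
$\g_\beta$, it vanishes on each $\g_\beta$. Averaging over $T$
preserves these properties, so we may assume that $\lambda$ is
$T$-invariant.

Let $\beta\ne\beta'$ and suppose $\lambda(\g_\beta,\g_{\beta'})\ne0$.
By invariance, $\K=\R$ and $\beta\pm\beta'\in2Q$. Both vectors have
square length at least $8$, so $\beta$ and $\beta'$ are long and
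orthogonal. By Lemma \ref{inY}(b), the restriction of $\lambda$ to
$\g_\beta+\g_\delta+\g_{\beta'}$ has a local minimum, so it is
semidefinite. It vanishes on the three summands, and hence on their
sum. This shows $\lambda=0$, a contradiction.
\end{proof}

\section{Decomposition of the slack function}

\begin{prop}\label{upper}
Under the assumptions of \ref{standing}, the function $s$ is
$d$-decomposable over $\K$.
\end{prop}

\begin{proof}
By Lemma \ref{basic}(b) the question is local. Near a point where
$s>0$, apply Lemma \ref{basic}(c). By \ref{zeros} and $K$-invariance,
only the point $(x,z)$ remains. Take $\phi$ from Proposition
\ref{interior}. As an interior point of $\scrC$, it can be written as
$\phi=\sum_jc_j\phi_j$, where all $c_j>0$ and the $\phi_j$ are
finitely many functions \eqref{phi} that span $\scrE$. We establish an
identity
\begin{equation}\label{identity}
s\>=\>\sum_j(c_j+f_j)\,\phi_j,\qquad f_j(x,z)=0,
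\end{equation}
in three steps.

\emph{Step 1: analytic $f_j$ on the slice.} Let $\m$ be the maximal
ideal in the ring of real analytic germs at $t=0$. Let $f$ be a
$T$-invariant germ of order at least three. By Proposition
\ref{invariants}, its leading form is the leading form of a sum
$\sum_jg_j\phi_j$, where the $g_j$ are homogeneous polynomials of
positive degree. The $T$-average of this sum lies in the ideal
$\m\scrE$ and has the same leading form. Subtracting it from $f$
leaves an invariant germ of higher order. By induction
$f\in\m\scrE+\m^N$ for every $N$, so $f\in\m\scrE$ by Krull's
intersection theorem. Apply this to $f=s-\phi$.

\emph{Step 2: analytic $f_j$ near $(x,z)$.} By transversality, a point
near $(x,z)$ can be written as $k\sigma$, where $k\in K$ and the point
$\sigma$ of the slice depend analytically on it, and $k=1$ at $(x,z)$.
We have $s(k\sigma)=s(\sigma)$. Since $\scrE$ is a finite-dimensional
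$K$-module, there are analytic functions $c_{ij}$ with
$c_{ij}(1)=0$ and
$$\phi_i(\sigma)\>=\>\phi_i(k\sigma)+\sum_jc_{ij}(k)\,\phi_j(k\sigma).$$
Substitute this into the identity of Step~1.

\emph{Step 3: $f_j$ of finite rank.} Use the real coordinates of
$(X,X')\in\ol\n_x\times\ol\n_z$, and give the coordinates on
$\g_{-\beta}$ the height of $\beta$ as their degree. Put
$D=|e^Xv_x|^{2r}|e^{X'}v_z|^{2r}$. The space $D\scrE$ is spanned by
the polynomials $|\wh\Psi(ge^Xv_x,ge^{X'}v_z)|^2$. Let
$a=\exp(\tau\sum_ih_i)\in G$. The substitution
$(X,X')\mapsto(aX,aX')$ replaces $g$ by $ga$, up to a constant factor.
Hence $D\scrE$ has a basis of homogeneous polynomials $P_i$.

By \ref{chart} there is a positive polynomial $D'=D_1(X)D_2(X')$ such
that $D's$ is a polynomial. By Step~2, the polynomial $DD'(s-\phi)$
equals $\sum_ig_iP_i$, with power series $g_i$ without constant term.
All variables have positive degree and the $P_i$ are homogeneous. So
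we can truncate the $g_i$ to polynomials without destroying the
identity. Now divide by $DD'$, which is a function of $X$ times a
function of $X'$. We obtain \eqref{identity} with functions $f_j$ of
finite rank and with continuous factors.

By Lemma \ref{basic}(c), each summand of \eqref{identity} is
$d$-decomposable near $(x,z)$.
\end{proof}

\begin{lab}
\textsc{Proof} of the upper bounds in Theorem \ref{slack}.
If $\g$ has real rank one, then
$s=\frac12|x||z|\cdot\bigl|p/|x|-q/|z|\bigr|^2$ is $2$-decomposable.
Assume that the rank $n$ is at least two. If $\g$ is embedded into a
larger Lie algebra compatibly with the Cartan decompositions, then $s$
is the restriction of a slack function of the larger algebra, up to a
positive factor. We use this to reach the types that were excluded in
\ref{standing}.

Consider $so(n,k)$, $su(n,k)$, $sp(n,k)$ with $n<k$, and $so^*(4n+2)$,
$so(2n+1,\C)$. For large $N$, embed them in the standard way into
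$so(N,N)$, $su(N,N)$, $sp(N,N)$, $so^*(4N)$, $so(2N,\C)$,
respectively. These have type $C_N$ or $D_N$. Their first $n$ simple
roots $e_i-e_{i+1}$ restrict to the simple roots of $\g$, and the
others vanish on $\a$. The $(x,z)$-paths and their weights are
unchanged.

The split and complex algebras of type $G_2$ are the fixed algebras of
triality in the split and complex algebras of type $D_4$. If the
supports of $x$ and $z$ in $\Gamma$ are disjoint, all $(x,z)$-paths in
either diagram have length one. Otherwise they all have length zero.

Together with Proposition \ref{upper}, this proves the bound over $\C$
for all complex simple Lie algebras. It also proves the bound over
$\R$ for all absolutely simple real ones except $E_{6(-14)}$.

For arbitrary $\g$, use the embedding into $\g_\C$, with maximal
compact subalgebra $\k+i\p$. The points $x$ and $z$ are dominant for
$\Pi$, and the slack function of $\g_\C$ is the sum of those of its
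simple ideals. So $s$ is $(2+\ell(x,z))$-decomposable over $\C$.

By Lemma \ref{basic}(d), $s$ is then $(2+2\ell(x,z))$-decomposable
over $\R$. This settles the remaining cases, because in these
$w(x,z)=2\ell(x,z)$. Indeed, if $\g$ is complex, all real
multiplicities are $2$ and $\Pi$ consists of two copies of $\Gamma$.
For $E_{6(-14)}$ the two simple restricted roots have multiplicities
$6$ and $8$. Their preimages in $\Pi$ are $\{\alpha_2\}$ and
$\{\alpha_1,\alpha_6\}$ in Bourbaki's numbering. So $(w,\ell)=(6,3)$
if the supports of $x$ and $z$ are disjoint, and $(w,\ell)=(0,0)$
otherwise.
\qed
\end{lab}

\section{Invariant convex sets}

We return to the general setting of \ref{notation}. By Kostant's
convexity theorem \cite{ko}, the convex hulls of finitely many orbits
in $\p$ are the sets $KP$, where $P\subset\a$ is a $W$-invariant
polytope. If $P\ne\{0\}$, then $0$ is an interior point of $KP$, and
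$(KP)^o=K(P^o)$. See \cite[3.4, 5.7 and 7.4]{ks} for these facts. For
symmetric matrices such sets were studied in \cite{ss}.

\begin{thm}\label{polytopes}
Let $\g$ be noncompact and simple, and let $P\ne\{0\}$ be a
$W$-invariant polytope in $\a$. Then
$$\sxdeg_\R(KP)=2+\max w(x,z),\qquad
\sxdeg_\C(KP)=2+\max\ell(x,z).$$
The maxima run over the vertices $x\in C$ of $P$ and $z\in C$ of $P^o$
with $\bil xz=1$. They do not change if $x$ and $z$ run over all
points of $P\cap C$ and $P^o\cap C$ with $\bil xz=1$.
\end{thm}

\begin{proof}
Apply Proposition \ref{factor}, taking for $M$ and $N$ the unions of
the orbits of the vertices. We may add finitely many further orbits in
$KP$ and $K(P^o)$. A function on $M\times N$ is $d$-decomposable if
and only if this holds on each product $Kx\times Kz$. If $\bil xz=1$,
then $1-\bil pq$ is the function $s$ of Theorem \ref{slack}. If
$\bil xz<1$, it is strictly positive by \ref{zeros}, and hence
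$1$-decomposable by Lemma \ref{basic}(b) and~(c).
\end{proof}

\begin{lab}
\textsc{Proof} of Theorem \ref{main}.
Take $P=\conv(Wx)$. Every nonzero element of $C$ has a positive
multiple $z\in P^o$ with $\bil xz=1$. Moreover, every $(x,z)$-path is
an $(x,h_i)$-path, for the index $i$ determined by its last node. So
the claim follows from Theorem \ref{polytopes}.
\qed
\end{lab}

\begin{cor}\label{soc}
Let $\g$ be noncompact and simple, and let $0\ne x\in C$. Then
$\scrO_x$ is second-order cone representable if and only if $x$ is
regular. The same holds for the coorbitope $\scrO_x^o$.
\end{cor}

\begin{proof}
Since $\Gamma$ is connected, a path of positive length occurs in
\eqref{formula} exactly when some simple root vanishes on $x$. The
degree is invariant under polarity by Proposition \ref{factor}.
\end{proof}

Bettiol, Kummer and Mendes \cite{bkm} used \cite{ks} to show that $KS$
has a semidefinite lift whenever $S$ has one. Theorem \ref{main} gives
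a quantitative form of their result.

\begin{cor}
Let $\g$ be noncompact and simple, and let $w_0$ be the largest weight
of a path in $\Gamma$. Every $W$-invariant convex set $S\subset\a$
satisfies
$$\sxdeg_\R(S)\>\le\>\sxdeg_\R(KS)\>\le\>\max\{\sxdeg_\R(S),\,2+w_0\}.$$
The constant $2+w_0$ is optimal for every such $\g$.
\end{cor}

\begin{proof}
The first inequality holds because $S=KS\cap\a$. For
$x=\sum_ix_ih_i\in C$ we have $\scrO_x=\sum_ix_i\scrO_{h_i}$, since by
\ref{zeros} both sides have the support function $\bil x\cdot$ on $C$.
By Kostant's theorem,
$$KS\>=\>\Bigl\{\sum_iy_i\colon y_i\in x_i\scrO_{h_i}\text{ for some }
\sum_ix_ih_i\in S\cap C\Bigr\}.$$
The cone over $\scrO_{h_i}$ has degree at most $2+w_0$, by Theorem
\ref{main} and \cite[Proposition 1.6]{s1}. This gives the second
inequality. Equality holds for one of the polytopes $\conv(Wh_i)$.
\end{proof}

\begin{rem}\label{faces}
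A path $\pi$ as in \eqref{formula} is an $x$-connected subset of
$\Gamma$ in the terminology of \cite[6.1]{ks}. The corresponding face
of $\scrO_x$ is a polar orbitope with restricted Dynkin diagram $\pi$
\cite{bgh}, and it is a biorbitope by \cite[Theorem 6.7]{ks}. By
Theorem \ref{main} this face has degree $2+w(\pi)$. So the degree of
$\scrO_x$ is the largest degree of these faces.
\end{rem}

\begin{rem}
The two formulas of Theorem \ref{main} can be put into the same shape.
Inspection of the Satake diagrams shows that $\sxdeg_\C(\scrO_x)$ is
obtained from \eqref{formula} by halving each edge weight and rounding
it up.
\end{rem}

\section{Examples}

Let $\F$ be $\R$, $\C$ or $\bbH$, and put $f=\dim_\R\F$. The classical
representations below are described in \cite[Section~8]{ks}. All
degrees are taken over $\R$.

\begin{example}
The convex hull of $SO(n)$, for $n\ge3$, belongs to $\g=so(n,n)$, with
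$x$ supported at a spin node. The maximal paths in \eqref{formula}
have lengths $n-2$ and $2$. The convex hulls of $U(n)$ and $Sp(n)$,
for $n\ge2$, belong to $su(n,n)$ and $sp(n,n)$. Here $\Sigma=C_n$, and
$x$ is supported at the long node. The short and long multiplicities
are $(2,1)$ and $(4,3)$, respectively. Hence
\begin{align*}
\sxdeg_\R(\conv SO(n))&=\max\{n,4\},\\
\sxdeg_\R(\conv U(n))&=2n-1,\\
\sxdeg_\R(\conv Sp(n))&=4n-3.
\end{align*}
The convex hull of $O(n)$ is $KP$ for the cube $P$ in type $D_n$. For
$n\ge3$ its degree is $n$, by Theorem \ref{polytopes}.
\end{example}

\begin{example}
Let $x$ be a nonscalar hermitian matrix over $\F$, and let $k$ be the
largest multiplicity of an eigenvalue. Its orbitope under unitary
conjugation has degree $2+f(k-1)$.

Let $x\ne0$ be a rectangular matrix over $\F$ of format $n\times n'$
with $n<n'$. Among its $n$ singular values, let $k_0$ be the
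multiplicity of zero, and let $k$ be the largest multiplicity of a
nonzero one. The convex hull of all matrices with these singular
values has degree $2+f\max\{k-1,k_0\}$.
\end{example}

\begin{example}
For the noncompact real forms of the exceptional Lie algebras, the
largest degree $2+w_0$ of an orbitope is as follows.
$$\begin{array}{cccccc}
G_{2(2)}&F_{4(4)}&F_{4(-20)}&E_{6(6)}&E_{6(2)}&E_{6(-14)}\\
3&5&2&6&6&8\\[4pt]
E_{6(-26)}&E_{7(7)}&E_{7(-5)}&E_{7(-25)}&E_{8(8)}&E_{8(-24)}\\
10&7&8&11&8&12
\end{array}$$
For the adjoint orbitopes of the compact groups $G_2$, $F_4$, $E_6$,
$E_7$, $E_8$, the largest degrees are $4$, $8$, $10$, $12$, $14$.
\end{example}

\begin{thebibliography}{99}

\bibitem{av}
G.~Averkov: Optimal size of linear matrix inequalities in semidefinite
approaches to polynomial optimization. SIAM J. Appl. Algebra Geom.
\textbf{3} (2019), 128--151.

\bibitem{bkm}
R.~Bettiol, M.~Kummer, R.~Mendes: Two results on the convex algebraic
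geometry of sets with continuous symmetries. arXiv:2408.03231.

\bibitem{bgh}
L.~Biliotti, A.~Ghigi, P.~Heinzner: Polar orbitopes. Comm. Anal. Geom.
\textbf{21} (2013), 579--606.

\bibitem{da}
J.~Dadok: Polar coordinates induced by actions of compact Lie groups.
Trans. Amer. Math. Soc. \textbf{288} (1985), 125--137.

\bibitem{fa}
H.~Fawzi: On representing the positive semidefinite cone using the
second-order cone. Math. Program. \textbf{175} (2019), 109--118.

\bibitem{gpt}
J.~Gouveia, P.~Parrilo, R.~Thomas: Lifts of convex sets and cone
factorizations. Math. Oper. Res. \textbf{38} (2013), 248--264.

\bibitem{he}
S.~Helgason: \emph{Differential Geometry, Lie Groups, and Symmetric
Spaces}. Academic Press, New York, 1978.

\bibitem{kn}
A.~Knapp: \emph{Lie Groups Beyond an Introduction}. Second edition,
Birkh\"auser, Boston, 2002.

\bibitem{ks}
T.~Kobert, C.~Scheiderer: Spectrahedral representation of polar
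orbitopes. Manuscripta Math. \textbf{169} (2022), 185--208. Numbering
as in arXiv:2010.02045.

\bibitem{ko}
B.~Kostant: On convexity, the Weyl group and the Iwasawa
decomposition. Ann. Sci. \'Ecole Norm. Sup. (4) \textbf{6} (1973),
413--455.

\bibitem{ps}
D.~H.~Phong, E.~M.~Stein: Hilbert integrals, singular integrals, and
Radon transforms~I. Acta Math. \textbf{157} (1986), 99--157.

\bibitem{ss}
R.~Sanyal, J.~Saunderson: Spectral polyhedra. Forum Math. Sigma
\textbf{13} (2025), arXiv:2001.04361.

\bibitem{sss}
R.~Sanyal, F.~Sottile, B.~Sturmfels: Orbitopes. Mathematika
\textbf{57} (2011), 275--314.

\bibitem{sa}
J.~Saunderson: Limitations on the expressive power of convex cones
without long chains of faces. SIAM J. Optim. \textbf{30} (2020),
1033--1047.

\bibitem{spw}
J.~Saunderson, P.~Parrilo, A.~Willsky: Semidefinite descriptions of
the convex hull of rotation matrices. SIAM J. Optim. \textbf{25}
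(2015), 1314--1343.

\bibitem{s1}
C.~Scheiderer: Second-order cone representation for convex sets in the
plane. SIAM J. Appl. Algebra Geom. \textbf{5} (2021), 114--139.
Numbering as in arXiv:2004.04196.

\bibitem{s2}
C.~Scheiderer: Smooth hyperbolicity cones are second-order cone
representable. arXiv:2509.17121.

\end{thebibliography}

\end{document}
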